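# The Minimax Regret of Aggregating Optimistic Planning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online planning in discounted Markov decision processes with a forest of $m$ trees, each grown independently in one random realization of the environment with $n$ simulator calls. We determine the minimax simple regret of such planners, up to logarithmic factors, in terms of $m$, $n$, the number of successor states and a near-optimal branching factor. The rate is attained by growing each tree with a randomized optimistic beam search and aggregating the trees pessimistically. The matching lower bound covers all ways of growing and aggregating independent trees. The rate has infinitely many regimes, even for deterministic systems: independent trees give a linear speed-up until $m$ reaches an explicit power of $n$, and then the benefit of optimism is lost in stages. For deterministic systems, we also find the optimal rate for every fixed number of communication rounds.

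## 1 Introduction

Online planners choose an action by simulating possible futures from the current state. Optimistic planners direct these simulations at the action sequences that may still be optimal. In a deterministic system with $A$ actions and discount factor $\gamma$, a budget of $N$ calls then gives a simple regret of order $N^{-\log(1/\gamma)/\log\kappa}$, where $\kappa\le A$ is the branching factor of the near-optimal sequences [2, 3].

Kedenburg, Fonteneau and Munos [1] carried this idea to stochastic systems. Their algorithm ASOP grows $m$ independent trees with budget $n$, each in one realization of the environment, and then aggregates them. The trees can be built in parallel without communication. However, their guarantee uses only the uniformly explored part of each tree, and they left the analysis of optimism open. Two questions arise. How much can optimism gain in a forest? And how far can more trees make up for smaller trees?

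We answer both. Let $K$ bound the number of successor states, let $\kappa$ be the near-optimal branching factor defined in section 3, and put $\rho:=1-\log\kappa/\log A$. When $m$ is at most polynomial in $n$, the minimax regret of a forest is, up to logarithmic factors,

$$\epsilon^*(m,n):=\max\Big\{m^{-1/2},\ \max_{k\ge0}\ (mn^k)^{-\frac{\log(1/\gamma)}{\log K+(1-\rho^k)\log A}}\Big\}.\tag{1}$$

For $K=1$, the terms $m^{-1/2}$ and $k=0$ are omitted.

The term $k=1$ depends only on the total budget $mn$, and it shows the full benefit of optimism. The terms $k\ge2$ are the price of growing the trees independently. They come from problems with $k$ successive bottlenecks, all of which one tree must pass by itself.

Section 2 reviews earlier work and section 3 states the problem. Section 4 presents the algorithm, which is analyzed in section 5. Section 6 proves the lower bound and derives (1), and section 7 concludes. The appendix treats communication rounds.

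## 2 Related work

The closest result is Theorem 1 of [1]. It guarantees regret $\epsilon$ with $n$ of order $\epsilon^{-\log A/\log(1/\gamma)}$ and $m$ of order $\epsilon^{-2-\log K/\log(1/\gamma)}$. Trees with one sampled successor per action go back to [4]. Problem-dependent bounds for stochastic systems are known for OP-MDP [5], StOP [6], TrailBlazer [7] and MDP-GapE [8]. Multilevel methods give polynomial bounds that do not depend on $K$ [9, 10]. These planners need the transition probabilities or repeated samples at chosen nodes, so their bounds do not apply to forests.

Independent search trees are used in practice under the names root parallelization and ensemble planning [11, 12]; see [13] for an analysis of parallel Monte Carlo tree search. Parallel branch-and-bound has linear speed-up when processors communicate freely [14]. The cost of limited communication is known for best-arm identification [15, 16], and that of limited adaptivity for Lipschitz bandits [17]. We know of no earlier characterization of the trade-off between $m$ and $n$ in optimistic planning.

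We borrow several techniques. Random beams and their importance weights come from tree size estimation [18, 19], and related particle searches are analyzed in [20]. Hiding a subtree below one of many leaves is a classical source of lower bounds [21]. Our aggregation uses pessimism as in offline reinforcement learning [22], and our lower bound uses moment matching as in [23].

## 3 Formalization

Consider a Markov decision process (MDP) with actions $\{0,\dots,A-1\}$, where $A\ge2$, rewards $r(s,a,s')\in[0,1]$ and discount factor $\gamma\in(0,1)$. Write $H:=1/(1-\gamma)$. Each transition law $p(\cdot|s,a)$ is supported on at most $K$ states. A simulator call at $(s,a)$ returns an independent successor and its reward. Let $v^*$ and $Q^*$ be the optimal value functions. The simple regret of recommending $\hat a$ at the initial state $s_0$ is $\mathcal R:=v^*(s_0)-Q^*(s_0,\hat a)$.

A *node* of depth $t$ is a history $(s_0,a_0,\dots,s_t)$. As in [1], an *S3-tree* is a tree of nodes with at most one child per node and action.

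A *forest planner* grows $m$ S3-trees from $s_0$, using at most $n$ calls for each. Each tree has its own adaptive rule, which sees only that tree and its own independent random bits. The recommendation is an arbitrary function of the forest. ASOP is a forest planner.

A *realization* $\omega$ is the infinite S3-tree obtained by drawing one successor independently for every node and action. Growing a tree amounts to revealing part of a realization. For a node $x$, let $x_i$ be its ancestor of depth $i$, and let $u(x)$ be the discounted sum of rewards from the root to $x$. Let $v_\omega(x)$ be the largest discounted return of an infinite path of $\omega$ from the root through $x$.

The optimal policy need not be optimal in hindsight, so near-optimality has to allow for some slack. Fix $0\le\sigma<\sigma'$. A node $x$ of depth $t$ is *near-optimal* in $\omega$ if

$$v_\omega(x_0)-v_\omega(x)\le H(2\sigma+\gamma^t)\quad\text{and}\quad v_\omega(x_i)-v_\omega(x_{i+1})\le\sigma'\gamma^i\ \text{ for all } i<t.\tag{2}$$

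Fix also $1<\kappa\le A$ and $C\ge1$. The class $\mathcal M$ consists of the MDPs that have an optimal policy $\pi^*$ such that, in every realization:

- **(A1)** The path $(x^*_t)$ of $\pi^*$ satisfies $v_\omega(x^*_t)-v_\omega(x^*_{t+1})\le\sigma\gamma^t$ for all $t$.
- **(A2)** There are at most $C\kappa^t$ near-optimal nodes of depth $t$, for all $t$.

Three cases illustrate the definition.

- Every MDP is covered by $\sigma=H$ and $\kappa=A$.
- Deterministic systems satisfy (A1) with $\sigma=0$. The first condition in (2) is then the usual one [2, 3], so $\kappa$ can be taken to be the usual branching factor.
- Suppose that the best return after $(s,a)$ in any realization is within $\sigma/2$ of $Q^*(s,a)$. Then (A1) holds, and (A2) holds if every state has at most $\kappa$ actions within $\sigma+\sigma'$ of optimal.

Unspecified constants may depend on $\gamma,A,K,\kappa,C,\sigma,\sigma'$. Note that $\kappa=A^{1-\rho}$. We use the convention $0^0=1$.

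## 4 Algorithm

We call the algorithm AROB, for "Aggregated Random Optimistic Beams". It needs to know neither $\kappa$ nor $C$.

### 4.1 Optimistic beams in S3-trees: the ROB algorithm

ROB grows a tree level by level. It discards a node when an optimistic bound shows that the node is not on the path of $\pi^*$. If too many nodes remain, it keeps a uniformly random subset. This random choice takes over the role of the safe expansions in ASOP.

Let $L$ be the smallest integer with $2\gamma^L\le\min\{\gamma,(\sigma'-\sigma)/H\}$.

---

**Algorithm 1:** ROB

**Data:** The state $s_0$, a depth $h$ and a width $W$
**Result:** An S3-tree

Let $B_0$ contain only the root. For $t=0,\dots,h-1$:

1. Draw a uniformly random subset $G_t\subseteq B_t$ of size $\min\{W,|B_t|\}$.
2. Below each node of $G_t$, complete the tree to depth $t+L$, reusing existing edges.
3. For each child $y$ of a node of $G_t$, let $\underline v(y)$ be the largest value of $u$ among its descendants of depth $t+L$. Let $b(y):=\underline v(y)+H\gamma^{t+L}$.
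4. Let $B_{t+1}$ consist of the children $y$ that pass two tests:
   - $b(y)\ge\underline v(y')-\sigma\gamma^t$ for every sibling $y'$ of $y$;
   - $b(y)\ge\underline v(y')-\sigma H$ for every child $y'$ of a node of $G_t$.

---

ROB makes at most $2hWA^L$ calls. For a per-tree budget $n$, we therefore take $W:=\lfloor n/(2hA^L)\rfloor$.

### 4.2 Pessimistic aggregation: the AROB algorithm

Some nodes appear in very few trees, so their empirical values have to be penalized. For a confidence level $\delta\in(0,1)$, let $\ell:=K+\log(4(KA)^h/\delta)$. The penalty is $\beta(N):=H\sqrt{\ell/N}$ if $K\ge2$, and $\beta(N):=0$ if $K=1$.

---

**Algorithm 2:** AROB

**Data:** The state $s_0$ and parameters $m,n,h,\delta$
**Result:** An action

1. Run ROB $m$ times independently.
2. Let $N(x,a)$ be the number of trees that sampled action $a$ at node $x$, and let $\hat p(\cdot|x,a)$ be the empirical law of their successors.
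3. Set $\hat v:=0$ at depth $h$. At smaller depths, for a node $x$ ending in state $s$, set $\hat v(x):=\max_a\hat Q(x,a)$. Here $\hat Q(x,a):=0$ if $N(x,a)=0$, and otherwise
$$\hat Q(x,a):=\Big[\sum_{s'}\hat p(s'|x,a)\big(r(s,a,s')+\gamma\hat v(x,a,s')\big)-\beta(N(x,a))\Big]^+.$$
4. Return an action maximizing $\hat Q$ at the root.

---

## 5 Finite-sample analysis

Fix an MDP in $\mathcal M$. We first show that the tests in ROB keep the path of $\pi^*$ and remove every node that is not near-optimal.

**Lemma 1.** *If $x^*_t\in G_t$, then $x^*_{t+1}\in B_{t+1}$, and every node of $B_{t+1}$ is near-optimal.*

*Proof.* Put $\eta:=H\gamma^{t+L}$, so that $\underline v\le v_\omega\le b=\underline v+\eta$. By (A1), $v_\omega(x^*_{t+1})$ is at least $v_\omega(x^*_t)-\sigma\gamma^t$ and at least $v_\omega(x^*_0)-\sigma H$. Hence $x^*_{t+1}$ passes both tests.

Let $y\in B_{t+1}$. The first test, applied to a child of $y_t$ that maximizes $v_\omega$, gives
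$$v_\omega(y_t)-v_\omega(y)\le\sigma\gamma^t+2\eta\le\sigma'\gamma^t.$$
The ancestors of $y$ passed the same test, so the second condition in (2) holds. The second test with $y'=x^*_{t+1}$ gives
$$v_\omega(y)\ge v_\omega(x^*_{t+1})-\sigma H-2\eta\ge v_\omega(x^*_0)-H(2\sigma+\gamma^{t+1}).\qquad\square$$

Next we bound the probability that the random selection keeps this path. Put $w:=W/(4Ch^3)$. For use in the appendix, we let ROB start at any depth $\tau$, from a set $B_\tau$ of near-optimal nodes that contains $x^*_\tau$. In this section, $\tau=0$.

**Lemma 2.** *Let $\phi\ge1$ be a nondecreasing function such that*
$$\phi(i)\min\{A^{t-i},\kappa^t\}\le w\,\phi(t)\qquad\text{whenever }0\le i<t\text{ and }t\ge\tau.\tag{3}$$
*Then in every realization, $\mathbb P(x^*_t\in G_t)\ge1/(2\phi(t))$ for $\tau\le t<h$.*

*Proof.* Fix the realization. Let $\Lambda_t:=\prod_{j=\tau}^t|B_j|/|G_j|$, with $\Lambda_t:=1$ for $t<\tau$. Let $\mathbb P^*$ be the law of a modified search, in which $G_j$ is uniform among the subsets of the prescribed size that contain $x^*_j$. By Lemma 1, this search is well defined and its sets $B_j$ contain only near-optimal nodes. Step $j$ conditions on an event of probability $|G_j|/|B_j|$, so
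$$\mathbb P(x^*_t\in G_t)=\mathbb E^*[1/\Lambda_t].\tag{4}$$

For $i<t$, let $Y_{i,t}$ be the set of near-optimal nodes of depth $t$ whose last ancestor on the path of $\pi^*$ is $x^*_i$. By (A2), $|Y_{i,t}|\le C\min\{A^{t-i},\kappa^t\}$.

Under $\mathbb P^*$ and given the past, a node of $B_j$ other than $x^*_j$ is selected with probability at most $|G_j|/|B_j|$. A node $y\in Y_{i,t}$ belongs to $B_t$ only if its ancestors of depths $\max\{i+1,\tau\},\dots,t-1$ were all selected. Conditioning successively on these steps gives
$$\mathbb E^*\big[\mathbf 1\{y\in B_t\}\,\Lambda_{t-1}/\Lambda_i\big]\le1.$$
We sum over $y$ and apply Markov's inequality to each of the at most $h^2$ pairs $(i,t)$. With $\mathbb P^*$-probability at least $1/2$, all pairs satisfy
$$|B_t\cap Y_{i,t}|\,\Lambda_{t-1}\le2Ch^2\,\Lambda_i\min\{A^{t-i},\kappa^t\}.$$

On this event, $\Lambda_t\le\phi(t)$ by induction on $t$. Indeed, if $|B_t|\le W$ then $\Lambda_t=\Lambda_{t-1}$. Otherwise $|B_t|\le2(|B_t|-1)=2\sum_{i<t}|B_t\cap Y_{i,t}|$, and (3) gives
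$$\Lambda_t=\frac{\Lambda_{t-1}|B_t|}{W}\le\frac{4Ch^2}{W}\sum_{i<t}\phi(i)\min\{A^{t-i},\kappa^t\}\le\phi(t).$$
The claim follows from (4). $\square$

For $w\ge1$, define
$$\Phi_t(w):=\sup_{k\ge0}\frac{A^{(1-\rho^k)t}}{w^k}=\prod_{i\ge0}\max\Big\{1,\frac{\kappa^{\rho^it}}{w}\Big\}.\tag{5}$$
The two expressions agree because $\prod_{i<k}\kappa^{\rho^it}=A^{(1-\rho^k)t}$ and the factors are nonincreasing in $i$.

**Lemma 3.** *The function $\phi(t)=\Phi_t(w)$ satisfies (3).*

*Proof.* Multiply term $k$ of $\Phi_i(w)$ by $\min\{A^{t-i},\kappa^t\}$. The resulting exponent of $A$ is
$$(1-\rho^k)i+\min\{t-i,(1-\rho)t\}.$$
As a function of real $i$, this is nondecreasing up to $i=\rho t$ and nonincreasing afterwards. Its maximum is $(1-\rho^{k+1})t$. So the product is at most $w$ times term $k+1$ of $\Phi_t(w)$. $\square$

The number of trees needed to plan to depth $h$ is governed by
$$M_h(w):=\begin{cases}\Phi_h(w)&\text{if }K=1,\\ \max\{\gamma^{-2h},\,K^h\Phi_h(w)\}&\text{if }K\ge2.\end{cases}$$

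**Theorem 1.** *Let $h\ge1$ and $\delta\in(0,1)$. Suppose that the per-tree budget and the number of trees satisfy*
$$w=\frac{\lfloor n/(2hA^L)\rfloor}{4Ch^3}\ge1\qquad\text{and}\qquad m\ge16h^2\ell\,M_h(w).$$
*Then on every MDP in $\mathcal M$, AROB has $\mathbb P(\mathcal R\le2H\gamma^h)\ge1-\delta$.*

*Proof.* There are at most $2(KA)^h$ pairs $(x,a)$ with $x$ of depth less than $h$. A tree decides to sample $(x,a)$ before it sees the outcome, and the trees are independent. So, given which trees sample $(x,a)$, their outcomes are independent draws from the true transition law.

Apply Hoeffding's inequality to every subset of the support. Given $N(x,a)=N\ge1$, the total variation distance between $\hat p$ and $p$ exceeds $\beta(N)/H$ with probability at most $2^Ke^{-2\ell}\le e^{-\ell}$. (For $K=1$ the distance is zero.) With probability at least $1-\delta/2$, this happens for no pair. We work on that event.

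Backward induction gives $0\le\hat Q\le Q^*$. For a node $x$ ending in $s$, put $e(x):=v^*(s)-\hat Q(x,\pi^*(s))$, with $e(x):=v^*(s)$ at depth $h$. Since $\hat a$ maximizes $\hat Q$, we have $\mathcal R\le e(x^*_0)$.

Write $N_x:=N(x,\pi^*(s))$. Let $g(x):=\min\{H,2\beta(N_x)\}$ if $N_x\ge1$, and $g(x):=H$ otherwise. Replacing $\hat p$ by $p$ in the definition of $\hat Q$ gives
$$e(x)\le g(x)+\gamma\sum_{s'}p(s'|s,\pi^*(s))\,e(x,\pi^*(s),s').$$
Let $X_t$ be the set of nodes of depth $t$ that $\pi^*$ can reach, and let $P(x)$ be the probability of reaching $x$. Then
$$\mathcal R\le H\gamma^h+\sum_{t<h}\gamma^t\sum_{x\in X_t}P(x)g(x).\tag{6}$$

By Lemmas 2 and 3, for $x\in X_t$ the count $N_x$ is binomial with mean at least $\nu_x:=mP(x)/(2\Phi_t(w))$. By the Chernoff bound, with probability at least $1-\delta/2$, every $x$ with $\nu_x\ge8\ell$ has $N_x\ge\nu_x/2$. We work on this event too.

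If $K=1$, every $\nu_x$ is at least $8\ell$. Then $g=0$ in (6), and the claim follows.

If $K\ge2$, then $g(x)\le H\sqrt{8\ell/\nu_x}$ for every $x$, since this bound is trivial when $\nu_x<8\ell$. As $|X_t|\le K^t$, the Cauchy–Schwarz inequality gives
$$\gamma^t\sum_{x\in X_t}P(x)g(x)\le4H\sqrt{\ell\,\gamma^{2t}K^t\Phi_t(w)/m}.$$
The logarithm of $\gamma^{2t}K^t\Phi_t(w)$ is a supremum of affine functions of $t$. On $[0,h]$ it is therefore largest at an endpoint, so $\gamma^{2t}K^t\Phi_t(w)\le\gamma^{2h}M_h(w)$. Each of the $h$ terms of the sum in (6) is thus at most $H\gamma^h/h$. $\square$

The following remarks take $\epsilon=2H\gamma^h$ and ignore logarithmic factors.

**Remark 1.** *If $w\ge\kappa^h$ then $\Phi_h(w)=1$. So $n=\epsilon^{-\log\kappa/\log(1/\gamma)}$ and $m=\epsilon^{-\max\{2,\,\log K/\log(1/\gamma)\}}$ suffice. Compared with [1], $\kappa$ replaces $A$ in the per-tree budget, and a maximum replaces a sum in the exponent of $m$.*

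**Remark 2.** *For an arbitrary MDP, take $\kappa=A$ and $w$ of constant order. The total budget is $\epsilon^{-\max\{2,\,\log(KA)/\log(1/\gamma)\}}$. Hence the extra factor $\epsilon^{-2}$ in [1, Remark 1] is not forced by sampling, even with independent trees. For sequential planners this was known [7].*

## 6 Lower bound and minimax rate

We now show that no forest planner does substantially better.

**Theorem 2.** *Assume that $\sigma'<H/2$, that $C\ge4+\kappa/(\kappa-1)$, and that $\sigma>0$ if $K\ge2$. There is a constant $c>0$ such that the following holds for all large enough $h$. For every forest planner with $m\le c\,M_h(An)$, some MDP in $\mathcal M$ has*
$$\mathbb P\big(\mathcal R\ge c\gamma^h/h^2\big)\ge1/3.$$

*Proof.* **Components.** States are histories, apart from one absorbing state with zero rewards. An action is *fatal* if it pays $0$ and leads to that state. Other actions pay $1/2$ unless stated otherwise. Let $\zeta:=1/3$ if $K=1$, and $\zeta:=\min\{\sigma,1\}/3$ otherwise.

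- In a *corridor*, action $0$ is the only non-fatal action.
- A *block* of length $d$ consists of $d$ steps without fatal actions. Its $A^d$ action sequences are its *exits*.
- A *$\theta$-gamble* pays $1/2+\zeta$ with probability $(1+\theta)/2$ and $1/2-\zeta$ otherwise. It leads into a corridor.

**The term $\gamma^{-2h}$.** Let $K\ge2$ and $m\le\gamma^{-2h}/200$. At the root, let action $0$ be a $\theta$-gamble with $\theta=\pm\gamma^h$, let action $1$ lead into a corridor, and make the other actions fatal. Both MDPs are in $\mathcal M$. The forest contains at most $m$ outcomes of the gamble. By Pinsker's inequality, its two laws are within total variation distance $\sqrt{2m}\,\gamma^h\le1/10$. In one of the two MDPs, the regret is therefore at least $\zeta\gamma^h$ with probability at least $0.45$.

It remains to treat the case $m\le K^h\Phi_h(An)/10$, for any $K\ge1$.

**The maze.** Let $k$ attain the supremum defining $\Phi_h(An)$, and let $d_i:=\lfloor(1-\rho)\rho^ih\rfloor$ for $0\le i<k$. The *maze* starts with $h-\sum_id_i$ corridor steps, followed by blocks of lengths $d_{k-1},\dots,d_0$. Blocks of length zero are skipped. Each block has one *secret* exit, which leads on. Its other exits lead into infinite corridors.

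Each non-fatal transition in the first $h$ steps of the maze has $K$ equally likely outcomes, which affect only the name of the state. The $K^h$ states reached after $h$ steps by taking all secret exits are the *goals*. At a goal $z$, action $0$ leads into a corridor, action $1$ is a $\theta_z$-gamble, and the other actions are fatal.

At the root, action $1$ pays $1/2+c_0$ and leads into a corridor, where $c_0\in[0,\zeta]$ is chosen below. If $K=1$, action $0$ enters the maze. If $K\ge2$, action $0$ has two equally likely outcomes. It either pays $1/2+\zeta$ and leads into a corridor, or pays $1/2-\zeta$ and enters the maze. The other actions are fatal.

**Membership in $\mathcal M$.** A return of $H/2$ can be secured from every non-absorbing state. A fatal action at depth $i$ therefore loses more than $\sigma'\gamma^i$, so near-optimal nodes involve no fatal action.

Block $i$ ends at step $e_i:=h-\sum_{j<i}d_j\ge\rho^ih$ of the maze, so $A^{d_i}\le\kappa^{e_i}$. Count the nodes of a realization, without fatal actions, at the depth of step $t$ of the maze.

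- Completed blocks contribute at most $\sum_{e_i\le t}\kappa^{e_i}\le\kappa^t\kappa/(\kappa-1)$.
- A block in progress contributes $A^{d_i-(e_i-t)}\le\kappa^t$.
- There are at most three further nodes.

This proves (A2). Condition (A1) is automatic for $K=1$. For $K\ge2$, two paths without fatal actions that agree up to depth $i$ have returns within $3\zeta\gamma^i\le\sigma\gamma^i$ of each other, which proves (A1).

**A tree rarely contains a goal.** Draw the secret exits uniformly and independently. Consider one tree. Fix its random bits, the randomness of the simulator, and the secrets of the blocks that precede block $i$. These determine whether the tree reaches block $i$.

If all exits of block $i$ led into corridors, the tree would reach at most $n$ of them. The true run is identical until it reaches the secret exit. It therefore does so with conditional probability at most $nA^{-d_i}$. Multiplying over the blocks,
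$$\mathbb P(\text{the tree contains a goal})\le\prod_{i<k}\frac n{A^{d_i}}\le\frac{(An)^k}{A^{(1-\rho^k)h}}=\frac1{\Phi_h(An)}.\tag{7}$$
All goals have the same action sequence, so an S3-tree contains at most one of them. The probability that it contains a given goal thus does not depend on $(\theta_z)$.

**The case $K=1$.** There is one goal $z$. Take $\theta_z=\pm1$ and $c_0:=\zeta\gamma^{h+1}/2$. The sign of $\theta_z$ determines the optimal first action, and a wrong choice costs at least $c_0$. By (7), the forest contains the goal with probability at most $1/10$. For some secret exits and some sign, the planner therefore errs with probability at least $0.45$.

**The case $K\ge2$.** We make a goal uninformative unless many trees contain it. Let $q=O(h)$ be the smallest multiple of $4$ with $q!\ge10K^h$. For $b\in\{0,1\}$, let $\mu_b$ be the law of $\cos((2j+b)\pi/q)$, with $j$ uniform on $\{0,\dots,q-1\}$.

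A trigonometric polynomial of degree less than $q$ has the same average over any $q$ equally spaced angles. Hence $\mu_0$ and $\mu_1$ have the same moments of order less than $q$. Summing the positive cosines shows that $g_b:=\mathbb E_{\mu_b}[\theta^+]$ satisfies
$$g_0=\frac{\cot(\pi/q)}q,\qquad g_1=\frac1{q\sin(\pi/q)},\qquad g_1-g_0=\frac{\tan(\pi/(2q))}q\ge\frac1{q^2}.$$

Put $S:=\lceil K^h/2\rceil$, $\Gamma:=\zeta\gamma^{h+1}S/(2K^h)$ and $c_0:=\Gamma(g_0+g_1)/2$. By (7), we can fix secret exits for which the expected number of trees containing a goal is at most $K^h/10$. There is then a set $Z$ of $S$ goals, each contained in at most one tree in expectation. Because the trees are independent, a given $z\in Z$ lies in $q$ or more trees with probability at most $1/q!$. So with probability at least $0.9$, every $z\in Z$ lies in fewer than $q$ trees.

Under hypothesis $b$, draw $\theta_z\sim\mu_b$ independently for $z\in Z$, and set $\theta_z:=0$ at the other goals. Given these parameters, the probability of any particular forest is
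$$\prod_{z\in Z}(1+\theta_z)^{n_z^+}(1-\theta_z)^{n_z^-}$$
times a factor that does not depend on them. Here $n_z^\pm$ count the two outcomes of the gamble at $z$. If $n_z^++n_z^-<q$ for all $z\in Z$, this product has the same mean under both hypotheses. The two laws of the forest are thus within total variation distance $1/10$.

On the other hand,
$$Q^*(s_0,0)-Q^*(s_0,1)=\Gamma\Big(\frac1S\sum_{z\in Z}\theta_z^+-\frac{g_0+g_1}2\Big).$$
For large $h$, Chebyshev's inequality puts the average within $1/(4q^2)$ of $g_b$ with probability at least $0.9$. In that case action $1-b$ is optimal, by a margin of at least $\Gamma/(4q^2)\ge c\gamma^h/h^2$. Under one of the hypotheses, the planner fails to recommend $1-b$ with probability at least $0.45$. It then incurs this regret with probability at least $0.35$, and the same holds for some fixed $(\theta_z)$. $\square$

The two bounds combine to give the rate announced in the introduction.

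**Theorem 3.** *Let $\mathcal M$ satisfy the assumptions of Theorem 2, and fix $\alpha>0$. As $n\to\infty$, uniformly over $1\le m\le n^\alpha$,*
$$\inf_{\text{forest planners}}\ \sup_{\mathcal M}\ \mathbb E[\mathcal R]=\epsilon^*(m,n)\,(\log n)^{\pm O(1)}.$$

*Proof.* Let $h^*$ be the largest real $h$ with $M_h(n)\le m$. Then $\gamma^{h^*}=\epsilon^*(m,n)$, and the term $k=1$ shows that $h^*=O(\log n)$.

For $h=O(\log n)$ and $w\ge\sqrt n$, only boundedly many terms of the supremum in (5) exceed $1$. So changing $w$ by a constant or polylogarithmic factor changes $M_h(w)$ by a factor of the same kind. Moreover, each term of $M_h$ grows by a factor of at least $\min\{\kappa,2,\gamma^{-2}\}>1$ when $h$ increases by one. The only exception is the constant term $1$ when $K=1$.

Theorem 2 therefore applies with $h=h^*+O(1)$, which gives the lower bound. Theorem 1 applies with $h=h^*-O(\log\log n)$ and $\delta=\gamma^h$, which gives the upper bound. If this $h$ is less than $1$, the upper bound is trivial.

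When $K=1$, we first split each tree's budget among $\lceil16h^2\ell\rceil$ independent runs of ROB, which takes care of the constant term. This is allowed because a union of S3-trees of a deterministic system is an S3-tree. $\square$

**Remark 3.** *For $K=1$, the lower bound also holds when the trees share random bits, so it covers all parallel planners without communication. The forest matches a sequential optimistic planner with budget $mn$ as long as $m\le n^{\log\kappa/\log(A/\kappa)}$, and for no larger power of $n$. For example, take $A=4$ and $\kappa=2$:*

| Number of trees | Equivalent sequential budget |
|---|---|
| $m\le n$ | $mn$ |
| $n\le m\le n^4$ | $(mn^2)^{2/3}$ |
| $n^4\le m\le n^{11}$ | $(mn^3)^{4/7}$ |
| $m=n^\alpha$, $\alpha\to\infty$ | $m^{1/2+o(1)}$, as for uniform planning |

**Remark 4.** *The slack in (2) cannot be dropped. The conclusion of [1] suggests exploiting the structure of the individual realizations. In our instances with $K\ge2$, every maze path is at least $\zeta(1-\gamma)$ below the best path of its realization. So in every realization, the number of $H\gamma^t$-optimal nodes of depth $t$ is bounded independently of $t$ and $h$. Each realization thus has branching factor $1$ in the sense of [2]. Yet the instances built with $\kappa=A$ are as hard for forests as arbitrary MDPs.*

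## 7 Conclusion

We determined the minimax regret of planning with a forest of independent S3-trees. Optimism replaces $A$ by $\kappa$ in the exponent, provided that near-optimality allows for the advantage of hindsight. Smaller trees can be offset by proportionally more trees down to a per-tree budget of about $\kappa^{\rho h}$. Below it, each further factor in (5) adds to the total cost. A random beam is optimal in all these regimes without knowing $\kappa$.

The results concern exponents, and the constant $A^L$ can be large. The upper bound is for AROB rather than for the expansion rule of ASOP. For $K\ge2$, the lower bound uses the independence of the trees' random bits, and the rate with shared random bits remains open.

## Appendix: The optimal rate with rounds of communication

Let $K=1$ and $\sigma=0$. A planner now has $J$ rounds. In each round, each of $m$ workers makes $n$ calls, at nodes that it has discovered itself or that anyone discovered in an earlier round. All observations are pooled between rounds. Put $a_k:=\log_A(mn^k)$, $h_0:=0$ and
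$$h_j:=\min_{k\ge1}\ \max\Big\{\frac{a_k}{1-\rho^k},\ \rho h_{j-1}+a_k\Big\}.\tag{8}$$
The sequence is nondecreasing, and $a_1\le h_j\le a_1/(1-\rho)$ for $j\ge1$.

**Theorem 4.** *Fix $J$ and $\alpha$, let $\sigma'<H/2$, and let $C$ be a large enough constant. For $m\le n^\alpha$, the minimax expected regret over $\mathcal M$ with $J$ rounds is $\gamma^{h_J}(\log n)^{\pm O(1)}$.*

By (8), the deficit $\Delta_j:=a_1/(1-\rho)-h_j$ satisfies $\Delta_j\le(\rho\Delta_{j-1}-\log_An)^+$. Linear speed-up is therefore restored once $\rho^J\le(1-\rho)\log n/\log(mn)$.

*Proof.* **Upper bound.** Let $t_0:=0$ and $t_j:=\lfloor h_j-\lambda\rfloor$, where $\lambda$ is a large multiple of $\log\log n$. In round $j$, each worker splits its budget among $\lceil\log^2n\rceil$ independent runs of ROB from depth $\tau=t_{j-1}$ to depth $t_j$. Then $n/w$ is polylogarithmic.

After the round, we pool the sets $B_{t_j}$ and apply the second test of ROB to their union. If the union contains $x^*_{t_j}$, the proof of Lemma 1 shows that the result is a valid starting set for the next round.

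Let $\phi(t):=1$ for $t<\tau$, and otherwise
$$\phi(t):=\max\Big\{1,\ \sup_{k\ge1}A^{t-\max\{\rho\tau,\rho^kt\}}w^{-k}\Big\}.$$
This function satisfies (3). If $\phi(i)=1$, use the term $k=1$ of $\phi(t)$, which equals $\kappa^t/w$. Otherwise argue as in Lemma 3: the exponent $i-\max\{\rho\tau,\rho^ki\}+\min\{t-i,(1-\rho)t\}$ is largest at $i=\rho t$, where it equals $t-\max\{\rho\tau,\rho^{k+1}t\}$.

By (8), for every $k$,
$$t_j-\max\{\rho t_{j-1},\rho^kt_j\}\le a_k-(1-\rho)\lambda+1.$$
Only boundedly many terms of $\phi(t_j)$ exceed $1$, so our choice of $\lambda$ gives $\phi(t_j)\le m$. By Lemmas 1 and 2, the round misses $x^*_{t_j}$ with probability at most $e^{-(\log n)^2/2}$. Finally, we recommend the first action of a discovered node that maximizes $u$. If all rounds succeed, the regret is at most $H\gamma^{t_J}$.

**Lower bound.** Now let $\lambda$ be a large constant, $T_0:=0$ and $T_j:=\lceil h_j+\lambda\rceil$. Let $k_j$ attain the minimum in (8). The $k_j$ are bounded, since $a_{k_j}\le h_j=O(\log n)$, and
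$$T_j-\max\{\rho T_{j-1},\rho^{k_j}T_j\}\ge a_{k_j}+(1-\rho)\lambda-1.\tag{9}$$

The *gates* are the integers $\lceil\rho^iT_j\rceil$ that exceed $T_{j-1}$, for $i\ge0$ and $1\le j\le J$, with $i<k_1$ when $j=1$. List them as $e_1<\dots<e_N=T_J$. Their number $N$ is bounded, and $e_i\ge\rho e_{i+1}-1$.

We build a random maze in which gate $e_i$ sits at step $e_i+d$, for a large constant integer $d$. The maze starts with a corridor and a block of length $\lceil(1-\rho)e_1\rceil+d$ that ends at the first gate. This block has $D\kappa^{e_1}$ exits, where $A^d\le D\le A^{d+1}$.

For $i<N$, each exit at gate $e_i$ is independently *open* with probability $p_i:=(\kappa/A)^{e_{i+1}-e_i}$. An open exit starts a block that ends at the next gate. All other exits lead into corridors.

The expected number of exits at gate $e_i$ is $D\kappa^{e_i}$. For $i<N$, the expected number of open ones is $DA^{e_i-\rho e_{i+1}}\ge D/A$. The numbers of exits, divided by their means, therefore form a martingale whose increments have variance at most $A/D$. For large $d$, Kolmogorov's inequality shows that it stays in $[1/2,3/2]$ with probability at least $0.9$. Call such a maze *regular*. By the count in the proof of Theorem 2, regular mazes satisfy (A2) for a large enough constant $C$.

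Attach the maze to the root as in the case $K=1$ of Theorem 2, with $h=T_J+d$ and at first without a goal. Let $F_j$ be the expected number of exits at gate $T_j$ discovered in the first $j$ rounds, divided by $D\kappa^{T_j}$. Put $F_0:=0$. We bound $F_j$ by splitting these exits into two kinds.

Some exits are equal to, or descend from, an exit at gate $T_{j-1}$ discovered before round $j$. The discovery of an exit is independent of the random choices at and below it. Hence these exits contribute at most $F_{j-1}$.

Call the other exits *fresh*. For one worker and a gate $e_i\ge T_{j-1}$, let $f_i$ be the expected number of fresh exits at $e_i$ that the worker discovers in round $j$. Clearly $f_i\le n$. To discover a fresh exit at $e_{i+1}$, the worker must first discover an open fresh exit at $e_i$. This has probability at most $p_if_i$, so $f_{i+1}\le np_if_i$.

Start this recursion at the gate $e:=\max\{T_{j-1},\lceil\rho^{k_j-1}T_j\rceil\}$. There are at most $k_j$ gates in $[e,T_j]$. Summing over the workers and using (9),
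$$F_j-F_{j-1}\le\frac{mn^{k_j}(\kappa/A)^{T_j-e}}{D\kappa^{T_j}}\le mn^{k_j}A^{\rho e-T_j}\le A^{2-(1-\rho)\lambda}.$$
For large $\lambda$, this gives $F_J\le1/30$.

Now make a uniformly random exit at the last gate the goal. The run is unchanged until the goal is discovered. Given that the maze is regular, this happens with probability at most $2F_J/0.9\le1/10$. As in the case $K=1$ of Theorem 2, some instance then forces a regret of order $\gamma^{T_J}$, and hence of order $\gamma^{h_J}$, with probability at least $0.45$. $\square$

## References

[1] G. Kedenburg, R. Fonteneau, R. Munos. Aggregating optimistic planning trees for solving Markov decision processes. NIPS, 2013.

[2] J.-F. Hren, R. Munos. Optimistic planning of deterministic systems. EWRL, 2008.

[3] R. Munos. From bandits to Monte-Carlo tree search: the optimistic principle applied to optimization and planning. *Foundations and Trends in Machine Learning*, 2014.

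[4] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NIPS, 1999.

[5] L. Buşoniu, R. Munos. Optimistic planning for Markov decision processes. AISTATS, 2012.

[6] B. Szörényi, G. Kedenburg, R. Munos. Optimistic planning in Markov decision processes using a generative model. NIPS, 2014.

[7] J.-B. Grill, M. Valko, R. Munos. Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. NIPS, 2016.

[8] A. Jonsson, E. Kaufmann, P. Ménard, O. Darwiche Domingues, E. Leurent, M. Valko. Planning in Markov decision processes with gap-dependent sample complexity. NeurIPS, 2020.

[9] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

[10] D. Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.

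[11] G. Chaslot, M. Winands, H. J. van den Herik. Parallel Monte-Carlo tree search. Computers and Games, 2008.

[12] A. Fern, P. Lewis. Ensemble Monte-Carlo planning: an empirical study. ICAPS, 2011.

[13] A. Liu, Y. Liang, J. Liu, G. Van den Broeck, J. Chen. On effective parallelization of Monte Carlo tree search. arXiv:2006.08785, 2020.

[14] R. Karp, Y. Zhang. Randomized parallel algorithms for backtrack search and branch-and-bound computation. *Journal of the ACM*, 1993.

[15] E. Hillel, Z. Karnin, T. Koren, R. Lempel, O. Somekh. Distributed exploration in multi-armed bandits. NIPS, 2013.

[16] C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. FOCS, 2019.

[17] Y. Feng, Z. Huang, T. Wang. Lipschitz bandits with batched feedback. NeurIPS, 2022.

[18] D. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 1975.

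[19] R. Rubinstein. Stochastic enumeration method for counting NP-hard problems. *Methodology and Computing in Applied Probability*, 2013.

[20] D. Aldous, U. Vazirani. "Go with the winners" algorithms. FOCS, 1994.

[21] L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 1985.

[22] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: a tale of pessimism. NeurIPS, 2021.

[23] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
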